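# Local Traps in a Kernel-Expanded Stochastic Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-expanded stochastic neural network (K-StoNet) of Sun and Liang (2022) is designed to avoid local traps: after a radial basis function expansion, every full-rank critical point of the unpenalized training loss is a global minimum. We show that this property does not extend to penalized or norm-bounded training, even for a correctly specified model. Consider tanh networks with one input, a fixed bandwidth and one hidden layer of any given width. We construct a fixed input distribution, supported on finitely many intervals, for which the population loss has a full-rank local minimum with constant excess risk under every small ridge penalty $\lambda$ and every large norm bound. Under the penalty, the trap has depth $\exp\{-\Theta(\log(1/\lambda)/\log\log(1/\lambda))\}$. Started in a suitable open set, the imputation-regularized optimization algorithm with exact imputation, sample size $n$ and noise scale $1/C_n$ stays trapped for $\exp(n^{1-o(1)}/C_n^2)$ iterations. This holds for every power-law tuning in the original theory whose effective penalty vanishes. With one hidden unit, unpenalized population gradient flow also fails from an open set, while an activation with slope bounded away from zero and infinity removes the penalized traps.

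## 1 Introduction

A basic difficulty in deep learning is that training may end in a poor local minimum. Gori and Tesi (1992) and Nguyen and Hein (2017) found a setting in which this is excluded: for a pyramidal network with linearly independent inputs, every critical point with full-rank weight matrices is globally optimal. Sun and Liang (2022) observed that a radial basis function (RBF) feature map makes any distinct inputs linearly independent. They called the resulting model the kernel-expanded neural network (KNN). They trained its noisy version, K-StoNet, by the imputation-regularized optimization (IRO) algorithm of Liang et al. (2018).

Their theorem on critical points concerns the unpenalized, unconstrained loss. However, IRO uses penalties, and its theory uses a bounded parameter space. Sun and Liang note that the theorem might fail for a regularized KNN. One would still expect it to hold approximately once the penalty is small or the bound is large, especially if the model is correct.

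This paper shows otherwise, for univariate tanh networks with one hidden layer. The trap comes from a divergent power series. On a short interval, a hidden unit is asked to fit a function with two nearby logarithmic singularities. The RBF kernel fits this function essentially by a truncated Taylor series, which is huge on the rest of the input domain. The unit is saturated there and receives almost no gradient from the data that it misfits. A weaker penalty admits more terms of the series and increases the saturation. *In summary, for each width there is a fixed, correctly specified regression problem on which no small ridge penalty and no large norm bound removes the trap, and on which IRO can need superpolynomially many iterations to leave it.*

Spurious minima of ordinary networks have a long literature. Auer et al. (1996) used saturation to create them for a single neuron on unrealizable data. Safran and Shamir (2018) and Zimmermann et al. (2026) found them for realizable ReLU models without a kernel layer. Weight decay can create a bad minimum at the zero network (Ziyin et al., 2022), or minima that nearly interpolate but have suboptimal norm (Boursier et al., 2026). Liang et al. (2019) stressed that descent paths can escape to infinity when there are no bad minima. In our example, a single realizable distribution produces full-rank minima whose prediction error stays bounded away from zero as the penalty vanishes, although the first layer is universal.

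On the algorithmic side, Jin et al. (2016) showed that EM can be trapped in correctly specified Gaussian mixtures. Recent consistency theory for stochastic tanh networks assumes bounded preactivation moments along the IRO iterates (Kim et al., 2026), a condition that limits saturation. The link between Gaussian kernels and polynomial divergence is known in interpolation (Platte and Driscoll, 2005), and Karvonen and Oates (2026) discuss other costs of the kernel's analyticity. To our knowledge, it has not been used to construct local minima.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses their scope. The theorems are proved in the Appendix.

## 2 Local Traps of the Kernel-Expanded Network

### 2.1 The Penalized KNN

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp\{-(x-x')^2/2\}$ on $\mathbb R$. Any other fixed bandwidth amounts to rescaling $x$. A KNN with $m$ hidden units is

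$$F_\theta(x)=b+\sum_{j=1}^m w_j\tanh f_j(x),\qquad f_j=a_j+\beta_j,\quad a_j\in\mathbb R,\ \beta_j\in\mathcal H.$$

Write $v=(b,w_1,\dots,w_m)$, $\theta=(a,\beta,v)$ and $\|\beta\|^2=\sum_j\|\beta_j\|_{\mathcal H}^2$. The parameter space carries its natural Hilbert norm. The full-rank condition on the output weights holds whenever some $w_j\ne0$.

The data follow $Y=F(X)+\sigma\xi$, where $X\sim P$, $\xi\sim N(0,1)$ is independent of $X$, and $\sigma>0$ is fixed. Define the excess risk, its penalized version and a scale $L$ by

$$R(\theta)=\mathbb E\{F_\theta(X)-F(X)\}^2,\qquad R_\lambda(\theta)=R(\theta)+\lambda\|\beta\|^2,\qquad L=\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$

**Assumption 1.** $F$ is real analytic, and there are a level $y$ and points $z_0<\dots<z_{2m}$ with $F(z_i)=y$ and $F'(z_i)\neq0$.

Section 3.1 gives a one-unit KNN that satisfies this assumption for every $m$.

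**Theorem 1.** *Suppose Assumption 1 holds. There are an equal mixture $P$ of uniform distributions on $2m+1$ disjoint intervals and positive constants $R_*,\tau,C_1,C_2$ with the following property. For every sufficiently small $\lambda>0$, there is a bounded closed convex set $V_\lambda$ such that:*

*(i) On $V_\lambda$, $|w_j|\ge\tau/2$ for all $j$. Every convex combination of functions $F_\theta$ with $\theta\in V_\lambda$ has excess risk at least $R_*/2$.*

*(ii) $R_\lambda$ attains its minimum over $V_\lambda$ at an interior point. On the boundary it exceeds this minimum by at least $e^{-C_1L}$.*

*(iii) A continuous path leads from this local minimum to a point with smaller $R_\lambda$, and along it $R_\lambda$ exceeds its starting value by at most $e^{-C_2L}$.*

If $F=F_{\theta^*}$, then $\inf R_\lambda\le\lambda\|\beta^*\|^2\to0$, so the local minimum is suboptimal by a constant. By (ii) and (iii), its depth is $e^{-\Theta(L)}$. This exceeds every positive power of $\lambda$, which lets the trap survive sampling error and auxiliary noise.

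### 2.2 The Unpenalized KNN

Instead of using a penalty, one may restrict the parameter to

$$\Theta_r=\{\theta:\ \|\beta\|\le r,\ \max_j|a_j|\le2r,\ |v|\le2r\},$$

or impose no restriction at all.

**Theorem 2.** *Suppose Assumption 1 holds, and let $P$ and $R_*$ be as in Theorem 1.*

*(i) For every sufficiently large $r$, the restriction of $R$ to $\Theta_r$ has a local minimum with all $w_j\neq0$ and $R\ge R_*/2$.*

*(ii) If $m=1$, there is a nonempty open set of starting values from which the unconstrained flow $\dot\theta_t=-\nabla R(\theta_t)$ satisfies $R(\theta_t)\ge R_*$ for all $t\geq0$.*

Neither statement contradicts the critical-point theorem. A constrained minimum need not be a critical point, and the flow in (ii) runs to infinity.

### 2.3 The Imputation-Regularized Optimization Algorithm

Let $(X_i,Y_i)$, $i\le n$, be independent observations. The working model of K-StoNet is

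$$Z_{ij}=f_j(X_i)+e_{ij},\qquad Y_i=b+\sum_jw_j\tanh Z_{ij}+\sigma\xi_i.$$

The $e_{ij}$ are independent, with density proportional to $\exp(-C_n|e|_{\varepsilon_n})$, where $|e|_\varepsilon=\max(|e|-\varepsilon,0)$. On a parameter space $\Theta$, IRO alternates two steps.

- **I-step.** Draw $Z$ from its exact conditional distribution given the data and $\theta^{(t)}$.
- **RO-step.** Let $\theta^{(t+1)}$ minimize over $\Theta$ the convex function

$$Q(\theta)=\frac1n\sum_{i=1}^n\Big\{\Big(Y_i-b-\sum_jw_j\tanh Z_{ij}\Big)^2+2\sigma^2C_n\sum_j|Z_{ij}-f_j(X_i)|_{\varepsilon_n}\Big\}+\lambda_n\|\beta\|^2+\mu_n|v|_1.$$

Without constraints, this separates into the Lasso regression and the $m$ support vector regressions of Sun and Liang. Their regularization parameter $\tilde C_n$ corresponds to the effective penalty

$$\lambda_n=\sigma^2C_n/\tilde C_n.$$

**Assumption 2.** $0\le\varepsilon_n\le1/C_n$, $\lambda_n,\mu_n\ge0$, and one of the following holds.

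(a) $\Theta$ is the whole space and, for some $\nu>0$, $\;n^\nu\le C_n\le n^{1/2-\nu}$, $\;n^{-1/\nu}\le\lambda_n\le n^{-\nu}$ and $\mu_n\le n^{-\nu}$.

(b) $\Theta=\Theta_r$ for a fixed, sufficiently large $r$. Also $C_n\to\infty$, $C_n=o(\sqrt n/\log n)$ and $\lambda_n,\mu_n\to0$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $P$ and $R_*$ be as in Theorem 1.*

*(i) With probability tending to one, the training loss $n^{-1}\sum_i\{Y_i-F_\theta(X_i)\}^2+\lambda_n\|\beta\|^2+\mu_n|v|_1$ has a local minimum on $\Theta$ with all $w_j\ne0$ and $R\ge R_*/2$.*

*(ii) There are nonrandom, nonempty, relatively open sets $O_n\subset\Theta$, a constant $c>0$ and times $T_n$ with*

$$\log T_n=n^{1-o(1)}/C_n^2\ \text{ under (a)},\qquad \log T_n=cn/C_n^2\ \text{ under (b)},$$

*such that the following holds with probability tending to one, uniformly over $\theta^{(0)}\in O_n$. Every IRO iterate up to time $T_n$, every average of these iterates, and every average of their predictions $F_{\theta^{(t)}}$ has excess risk at least $R_*/2$. Under (b), $O_n$ does not depend on $n$.*

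### 2.4 Hyperparameter Setting

Sun and Liang require $C_n\to\infty$, $\tilde C_n\to\infty$ and $\tilde C_n=o(\sqrt n)$. At fixed width, they suggest $\mu_n=O(n^{-1/2})$. Take $C_n=n^s$ and $\tilde C_n=n^{s'}$ within this range. The effective penalty vanishes exactly when $s<s'$, and then the rate conditions in both (a) and (b) hold. The trapping time is at least $\exp(n^{1-2s-o(1)})$.

Their Theorem 3 asserts consistency after sufficiently many iterations. It assumes a compact parameter space and further regularity conditions, including those of Liang et al. (2018). We do not verify those conditions, and $\Theta_r$ is only weakly compact. Our result shows that correct specification, bounded parameters and the critical-point property cannot give a polynomial iteration bound from arbitrary starts. Under (b), any fixed initialization law with full support on $\Theta_r$ fails with probability bounded away from zero.

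## 3 Illustrative Examples

### 3.1 A correctly specified example

Let

$$F(x)=\tanh\big(e^{-x^2/2}\sin x\big).$$

By (A.4) below, this is a KNN with one unit and $\|\beta^*\|^2=\sinh1$. It has a simple zero at every multiple of $\pi$, so Assumption 1 holds for every $m$. Simple zeros persist under small parameter perturbations. Hence the assumption also holds on an open set of true parameters of width $m$, including ones with all $w_j\neq0$.

For $m=1$, the true parameter is unique up to sign. Indeed, if $b+w\tanh f=F$ on an interval, the identity extends to $\mathbb C$. The two sides omit the values $b\pm w$ and $\pm1$, so Picard's theorem gives $b=0$ and $w=\pm1$. Then $f=\pm\beta^*$, and $a=0$ because functions in $\mathcal H$ vanish at infinity. Thus the trap does not come from nonidentifiability.

### 3.2 A nonsaturating example

Let $m=1$, and replace tanh by a $C^1$ function $\psi$ with $0<s_0\le\psi'\le s_1$, such as $\tanh t+t/10$. Let $F$ be continuous and $P$ compactly supported. We adapt the usual monotonicity argument for a single neuron (see, e.g., Frei et al., 2020).

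**Proposition 1.** *In this setting, every critical point $\theta=(a,\beta,v)$ of $R_\lambda$ satisfies, for all $\beta'\in\mathcal H$,*

$$R(\theta)\le(s_1/s_0)^2R(0,\beta',v)+(s_1/s_0)\lambda\|\beta'\|^2/2.$$

*Consequently, $R(\theta)\to0$ as $\lambda\to0$, uniformly over critical points with $v$ in a fixed compact subset of $\{w\ne0\}$.*

*Proof.* Let $u$ and $u'$ be the residual functions of $\theta$ and $(0,\beta',v)$. By the mean value theorem, $w\psi'(f)(f-\beta')=\omega(u-u')$ with $\omega(x)\in[s_0/s_1,s_1/s_0]$. Stationarity in the direction $(a,\beta-\beta',0)$ gives

$$0=\mathbb E\,\omega u(u-u')+\lambda\langle\beta,\beta-\beta'\rangle\ge\tfrac12\mathbb E\,\omega(u^2-u'^2)-\tfrac\lambda4\|\beta'\|^2.$$

This proves the inequality. Since the kernel is universal, $\beta'$ can approximate $\psi^{-1}((F-b)/w)$ uniformly on the support of $P$. For a given accuracy, finitely many choices of $\beta'$ cover a compact set of $v$. ∎

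## 4 Discussion

Kernel expansion rules out bad full-rank critical points because a nonzero residual always produces a nonzero gradient. In our example, the gradient from the misfitted data is smaller than every power of $\lambda$, while the barrier around the trap is larger than every power of $\lambda$. The convexity of the RO-step helps to confine IRO, since it prevents a jump across that barrier.

The results have several limits. The input distribution has gaps in its support and depends on $F$ and $m$. The bad starting values are saturated, and we do not claim that small initializations lead to them. The constants are not optimized for practical sample sizes. Deeper networks, softplus units, shrinking bandwidths and inexact imputation are not covered. We do not know whether Proposition 1 extends to several hidden units.

## A Appendix

### A.1 Construction of the Input Distribution

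Choose $d\in(0,1)$ so that the discs $|z-z_i|<3d$ are disjoint and $F$ extends holomorphically and injectively to each. For $\tau>0$, put

$$w_j^\circ=\tau\operatorname{sign}F'(z_{2j-1}),\qquad y_0^\circ=y,\qquad y_j^\circ=y_{j-1}^\circ+2w_j^\circ.$$

Fix $\tau$ so small that both of the following hold.

- Each $[z_{2i}-d,z_{2i}+d]$ contains a closed interval $A_i$ of length $d$ on which $F$ has mean $y_i^\circ$. This is possible because the means over the two halves lie on opposite sides of $y$.
- There are real $c_j,x_j$ with $|c_j-z_{2j-1}|<d$, $\;0<x_j\le d/4$, $\;F(c_j-x_j)=y_{j-1}^\circ$ and $F(c_j+x_j)=y_j^\circ$.

Let $B_j=[c_j-\rho,c_j+\rho]$. Let $P$ put mass $p=1/(2m+1)$ uniformly on each of $A_0<B_1<A_1<\dots<B_m<A_m$. Points of the support outside $B_j$ lie at a distance between $d$ and $D$ from $c_j$, for some $D\ge1$ independent of small $\rho$. Set

$$R_*=p\sum_{i=0}^m\operatorname{Var}\{F(X)\mid X\in A_i\}>0.$$

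In Sections A.1–A.3, $K$ and the constants in $O(\cdot)$ depend only on $F,m,d,\tau$ and the points $z_i$. In particular, they do not depend on $\rho$ or $\lambda$. We first fix $\rho$ sufficiently small, and $o(1)$ then refers to $\lambda\to0$.

The map from $v$ to the levels $y_i(v)=b+\sum_{j\le i}w_j-\sum_{j>i}w_j$, $0\le i\le m$, is a linear bijection. Let $v^\circ$ correspond to $(y_i^\circ)$, and put $\bar y_j(v)=\{y_{j-1}(v)+y_j(v)\}/2$. Near $c_j$, define

$$g_{j,v}=\operatorname{artanh}\frac{F-\bar y_j(v)}{w_j},\qquad g_j=g_{j,v^\circ}=\frac12\log\frac{F-y_{j-1}^\circ}{y_j^\circ-F}.$$

By injectivity, the last numerator and denominator each have exactly one zero in the disc, and it is simple. Dividing out these zeros gives

$$g_j(c_j+x)=\operatorname{artanh}(x/x_j)+r_j(x),\qquad r_j\text{ holomorphic near }\{|x|\le d\}.\tag{A.1}$$

Moreover, $g_{j,v}(x)$ is jointly analytic near $(c_j,v^\circ)$. Thus, for $v$ near $v^\circ$,

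$$|g_{j,v}(x)-g_j(x)|\le K|v-v^\circ|\quad\text{for complex }x\text{ with }|x-c_j|\le1/K.\tag{A.2}$$

Define

$$E_j(f;v)=p\,\mathbb E\big[\{w_j\tanh f(X)+\bar y_j(v)-F(X)\}^2\mid X\in B_j\big],$$

$$S(\theta)=p\sum_i\{y_i(v)-y_i^\circ\}^2+\sum_jE_j(f_j;v),$$

$$U=\Big\{\theta:\ |v-v^\circ|\le\rho,\ \sup_{B_j}|f_j-g_j|\le\rho\text{ for all }j\Big\}.$$

If each $\tanh f_j(x)$ is replaced by $\operatorname{sign}(x-c_j)$ off $B_j$, the excess risk becomes exactly $R_*+S$. Write $|\theta|_\infty=|v|+\sum_j\sup_{\operatorname{supp}P}|f_j|$. Suppose $\theta\in U$ and $\operatorname{sign}(x-c_j)f_j(x)\ge M$ on $\operatorname{supp}P\setminus B_j$ for every $j$. Then, for every direction $\delta$,

$$|R-R_*-S|\le Ke^{-2M},\qquad|\partial_\delta(R-S)|\le Ke^{-2M}|\delta|_\infty.\tag{A.3}$$

The set $U$ is closed and convex, and **$S$ is convex on $U$**. To see this, differentiate along a direction $(\dot f,\dot v)$. On $B_j$, the residual is $O(\rho)$. Its first derivative is $w_j\operatorname{sech}^2(f_j)\dot f_j+O(|\dot v|)$, where $|w_j|\operatorname{sech}^2f_j\ge1/K$, and its second derivative is $O(|\dot v|^2+\dot f_j^2)$. The first sum in $S$ has second derivative at least $|\dot v|^2/K$. Therefore

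$$\ddot S\ge(K^{-1}-K\rho)\Big\{|\dot v|^2+\sum_j\mathbb E(\dot f_j^2\mid B_j)\Big\}\ge0.$$

### A.2 Legendre Expansions

The norm of $\mathcal H$ is translation invariant. By Steinwart et al. (2006), $\mathcal H$ consists of the functions below for which the right side is finite:

$$\Big\|e^{-x^2/2}\sum_lu_lx^l\Big\|_{\mathcal H}^2=\sum_ll!\,u_l^2.\tag{A.4}$$

Let $\|\cdot\|_\rho$ be the $L^2$ norm of the uniform law on $[-\rho,\rho]$. Let $q_l$ be the monic Legendre polynomials for this interval, $N_l=\|q_l\|_\rho^2$, and $[h]_l$ the coefficient of $q_l$ in $h$. We use the classical formulas (Szegő, 1975)

$$q_{l+1}=xq_l-\frac{N_l}{N_{l-1}}q_{l-1},\qquad\frac{N_l}{N_{l-1}}=\frac{\rho^2l^2}{4l^2-1}\in\Big[\frac{\rho^2}4,\frac{\rho^2}3\Big],$$

$$q_l(x)=\sum_{i\le l/2}\frac{(-\rho^2/2)^i}{i!}\prod_{j=1}^i\frac{(l-2j+2)(l-2j+1)}{2l-2j+1}\,x^{l-2i}.$$

The zeros of $q_l$ are symmetric and lie in $[-\rho,\rho]$. So $|q_l|\le\rho^l$ on this interval, and $|q_l(z)|\le(|z|+\rho)^l$ on $\mathbb C$. For $\rho\le d/2$ and real $z$ with $d\le|z|\le D$, induction in the recurrence gives

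$$\operatorname{sign}q_l(z)=(\operatorname{sign}z)^l,\qquad d/2\le|q_{l+1}(z)/q_l(z)|\le D.\tag{A.5}$$

By Rodrigues' formula, $[h]_l$ is the mean of $h^{(l)}/l!$ under the density proportional to $(\rho^2-x^2)^l$. Hence Cauchy's estimates apply to $[h]_l$. If $h=\sum u_lx^l$ has radius of convergence greater than $\rho$, termwise integration gives

$$[h]_l=\sum_{i\ge0}t_{l,i}u_{l+2i},\qquad t_{l,i}=\frac{(\rho^2/2)^i}{i!}\prod_{j=1}^i\frac{(l+2j-1)(l+2j)}{2l+2j+1}.\tag{A.6}$$

In each factor of the two products above, the square root of the numerator is at most the denominator. It follows that

$$\|e^{-x^2/2}q_l\|_{\mathcal H}\le e^{\rho^2/2}\sqrt{l!},\qquad\sqrt{l!}\,|[h]_l|\le e^{\rho^2/2}\sup_i\sqrt{i!}\,|u_i|.\tag{A.7}$$

Finally, for $l\ge1$,

$$\frac{t_{l+2,i}}{t_{l,i}}=\frac{(l+2i+1)(l+2i+2)(2l+3)(2l+5)}{(l+1)(l+2)(2l+2i+3)(2l+2i+5)}\in[1,6].\tag{A.8}$$

### A.3 A Good Local Fit Forces Saturation

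Put $\Delta=\rho^{3L}$.

**Lemma 1.** *Let $\lambda$ be sufficiently small and $|v-v^\circ|\le\rho^{2L/3}$. For each $j$, there is $\beta^\circ=\beta_j^\circ(v)\in\mathcal H$ with*

$$\sup_{B_j}|\beta^\circ-g_j|=o(1),\qquad E^\circ:=E_j(\beta^\circ;v)+\lambda\|\beta^\circ\|^2\le\rho^{3L/2},$$

*and with the following property. Suppose $f=a+\beta$ satisfies*

$$\sup_{B_j}|f-g_j|\le\rho,\qquad E_j(f;v)\le E^\circ+\Delta,\qquad\lambda\|\beta\|^2\le4(E^\circ+\Delta).$$

*Then $\sup_{B_j}|f-g_j|=o(1)$ and*

$$e^{L/2}\le\operatorname{sign}(x-c_j)f(x)\le K^L\quad\text{on }\operatorname{supp}P\setminus B_j.$$

*The estimates are uniform in $v$ and $f$.*

*Proof.* Translate so that $c_j=0$. Put $G=e^{x^2/2}g_{j,v}$ and $h=e^{x^2/2}f$, with coefficients $\alpha_l=[G]_l$ and $\gamma_l=[h]_l$. For any $f$ within $\rho$ of $g_j$ on $B_j$, the mean value theorem gives

$$E_j(f;v)=\{1+O(\rho)\}\,\kappa\|h-G\|_\rho^2,\qquad\kappa=p\tau^2\operatorname{sech}^4g_j(0).\tag{A.9}$$

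Let $s_l=\lambda\,l!/(\kappa N_l)$, an increasing sequence. Let $k$ be the largest odd integer with $s_k\le\rho^{-1/2}$, and write $s=s_k$. Then $\log(1/\lambda)=k\log k+O(k\log(1/\rho))$, so $k=\{1+o(1)\}L$.

*Step 1: coefficients of the target.* Write $\alpha_l=\omega_l+\eta_l$, where $\omega_l=[e^{x^2/2}\operatorname{artanh}(x/x_j)]_l$. The even Taylor coefficients of this function vanish. For odd $l$, the coefficient is

$$\sum_{i<l/2}\frac{x_j^{-(l-2i)}}{(l-2i)2^ii!}\in\Big[\frac{x_j^{-l}}l,\ \frac{Kx_j^{-l}}l\Big],$$

since $l/(l-2i)\le2i+1$. By (A.6) and (A.8), $\omega_l=0$ for even $l$, while for odd $l$,

$$(4/d)^l/l\le\omega_l\le K^l,\qquad K^{-1}\le\omega_{l+2}/\omega_l\le K.$$

By (A.1), (A.2) and Cauchy's estimates, $|\eta_l|\le K(2/d)^l+K^{l+1}\rho^{k/2}$. For small $\rho$, this is at most $K(2/d)^l$ if $l\le k$, and at most $K^{l-k+1}(2/d)^k$ if $l\ge k$. Since $k(2/d)^k=o(\omega_k)$, we obtain

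$$\begin{gathered}\alpha_k=\{1+o(1)\}\omega_k,\qquad\alpha_{k+1}=o(\alpha_k),\qquad|\alpha_l|\le K^{|l-k|}\alpha_k,\\ \sum_{l<k}|\eta_l|(2/d)^{k-l}=o(\alpha_k).\end{gathered}\tag{A.10}$$

*Step 2: the comparison function.* Put

$$h^\circ=\sum_{l<k}\alpha_lq_l+\frac{\alpha_k}{1+s}q_k,\qquad\beta^\circ=e^{-x^2/2}h^\circ,\qquad W=\kappa N_k\alpha_k^2.$$

Note that $\lambda k!\alpha_k^2=sW$. On $B_j$, $|h^\circ-G|\le2\alpha_k\rho^k=o(1)$, so $\beta^\circ-g_j=o(1)$ there. By (A.7) and (A.10),

$$\kappa\|h^\circ-G\|_\rho^2\le W\Big\{\frac{s^2}{(1+s)^2}+K\rho^4\Big\},$$

$$\lambda\|\beta^\circ\|^2\le e^{\rho^2}sW\Big\{\frac1{1+s}+\sum_{l<k}K^{k-l}\sqrt{l!/k!}\Big\}^2.$$

The last sum is $O(k^{-1/2})$, and $s\le\rho^{-1/2}$. So (A.9) gives

$$E^\circ\le W\Big\{(1+K\rho)\frac s{1+s}+K\rho^4\Big\}.\tag{A.11}$$

Also $\kappa(\rho/2)^{2k}\le W\le(K\rho)^{2k}$. For small $\rho$ and then small $\lambda$, this yields $E^\circ\le\rho^{3L/2}$ and $\Delta\le\rho^4W$.

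*Step 3: coefficients up to degree $k$.* The hypothesis on $E_j(f;v)$, together with (A.9) and (A.11), gives

$$\sum_l\frac{N_l}{N_k}\frac{(\gamma_l-\alpha_l)^2}{\alpha_k^2}\le(1+K\rho)\frac s{1+s}+K\rho^4\le1-\frac1{2(1+s)}.\tag{A.12}$$

The second inequality uses $s\le\rho^{-1/2}$. Hence

$$\gamma_k\ge\frac{\alpha_k}{4(1+s)},\qquad|\gamma_l-\alpha_l|\le\rho^{k-l}\alpha_k\quad(l\le k).\tag{A.13}$$

*Step 4: coefficients above degree $k$.* We have $|a|\le|f(0)|+|\beta(0)|\le K+\|\beta\|$. The $l$th Taylor coefficient of $e^{x^2/2}$ is at most $1/\sqrt{l!}$. Thus (A.4), (A.7), (A.11) and the hypothesis on $\|\beta\|$ give

$$\sqrt{l!}\,|\gamma_l|\le K(1+\|\beta\|)\le K\sqrt{k!}\,\alpha_k\sqrt{1+\rho^4/s}.\tag{A.14}$$

Let $\Sigma=\alpha_k^{-1}\sum_{l>k}|\gamma_l|D^{l-k}$. There are two cases.

If $s>\rho^4$, then (A.14) gives $\Sigma=o(1)$, while (A.13) gives $\gamma_k/\alpha_k\ge\rho^{1/2}/8$.

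If $s\le\rho^4$, then $\gamma_k/\alpha_k\ge1/8$. The middle expression in (A.12) is at most $K\rho^4$, so $|\gamma_{k+1}|\le K\rho\alpha_k$ by (A.10). The maximality of $k$ gives

$$\rho^{-1/2}<s_{k+2}\le16s(k+1)(k+2)/\rho^4.$$

Substituting in (A.14) yields $|\gamma_l|\le K\rho^{1/4}\alpha_k\sqrt{(k+2)!/l!}$ for $l\ge k+2$. Hence $\Sigma\le K\rho^{1/4}$.

*Step 5: extrapolation.* By (A.14), $\sum\gamma_lq_l$ converges locally uniformly on $\mathbb C$. It equals the entire function $h$ on $B_j$, and hence everywhere. Let $z$ be real with $d\le|z|\le D$. By (A.5), every term $\omega_lq_l(z)/q_k(z)$ is nonnegative. Discard these terms for $l<k$, and use (A.5), (A.10) and (A.13). In both cases of Step 4,

$$\frac{h(z)}{\alpha_kq_k(z)}\ge\frac{\gamma_k}{\alpha_k}-K\rho-o(1)-\Sigma\ge\frac{\rho^{1/2}}{16}.$$

Now $k$ is odd, $|q_k(z)|\ge(d/2)^k$ and $\alpha_k\ge(4/d)^k/(2k)$. Therefore

$$\operatorname{sign}(z)f(z)\ge e^{-D^2/2}\rho^{1/2}\,2^k/(32k)\ge e^{L/2}.$$

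The same coefficient bounds give $|f(z)|\le\sum_l|\gamma_l|D^l\le K^L$. On $B_j$, they give $|h-G|\le\sum_l|\gamma_l-\alpha_l|\rho^l\le(k+K)\alpha_k\rho^k=o(1)$. ∎

From now on $\rho$ is fixed, and constants may depend on it.

### A.4 Proof of Theorem 1

The function $S_\lambda=S+\lambda\|\beta\|^2$ is continuous and convex on $U$. It is coercive there because $|a_j|\le K+\|\beta_j\|$. Let $\theta_\lambda$ be a minimizer, and define

$$V_\lambda=\{\theta\in U:\ S_\lambda(\theta)\le S_\lambda(\theta_\lambda)+\Delta\}.$$

Let $\theta\in V_\lambda$. Comparison with $(0,(\beta_j^\circ(v^\circ))_j,v^\circ)$ gives $S_\lambda(\theta)\le K\rho^{3L/2}$, and hence $|v-v^\circ|\le\rho^{2L/3}$. Replacing the $j$th unit of $\theta$ by $(0,\beta_j^\circ(v))$ keeps the parameter in $U$. Thus

$$E_j(f_j;v)+\lambda\|\beta_j\|^2\le E^\circ+\Delta,$$

and Lemma 1 applies to every unit. In particular, $V_\lambda$ lies in the interior of $U$, so $S_\lambda=S_\lambda(\theta_\lambda)+\Delta$ on the boundary of $V_\lambda$. By (A.3),

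$$\sup_{V_\lambda}|R-R_*-S|\le K\exp(-2e^{L/2})=o(\Delta).\tag{A.15}$$

*Part (i).* We have $|w_j|\ge\tau-\rho\ge\tau/2$. On each $A_i$, every $F_\theta$ with $\theta\in V_\lambda$ is within $o(1)$ of $y_i^\circ$. The same is true of convex combinations, so their excess risk is at least $R_*-o(1)$.

*Part (ii).* Weak convergence in $\mathcal H$ implies pointwise convergence. Hence $R_\lambda$ is weakly sequentially lower semicontinuous and attains its minimum on the weakly compact set $V_\lambda$. By (A.15), its boundary values exceed $R_\lambda(\theta_\lambda)$ by at least $\Delta/2$.

*Part (iii).* The function $F-y_1^\circ$ takes both signs on $A_1$. Choose $\eta>0$ and an interval $I\subset A_1$, with midpoint $x_*$, on which $\operatorname{sign}(w_1^\circ)(y_1^\circ-F)\ge2\eta$. Choose $M_0$ with $2\tau(1-\tanh M_0)\le\eta$. Define

$$\varphi(x)=\begin{cases}g_1(x),&x\in B_1,\\ M_0+1+L(x-x_*)^2,&x\in A_1,\\ L\operatorname{sign}(x-c_1),&\text{elsewhere on }\operatorname{supp}P.\end{cases}$$

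Then $e^{x^2/2}\varphi=\varphi_0+L\varphi_1$, for two fixed functions holomorphic near $\operatorname{supp}P$. A function holomorphic near a finite union of disjoint real compact intervals has polynomial approximations of degree $N$ with uniform error $O(e^{-cN})$ (Bernstein–Walsh theorem; Walsh, 1969). Take $N=\lfloor L/2\rfloor$. The resulting polynomial is bounded by $KL$ on a fixed interval, so its coefficients are at most $K^L$. Multiplying by $e^{-x^2/2}$ gives $\tilde f\in\mathcal H$ with

$$\sup_{\operatorname{supp}P}|\tilde f-\varphi|\le e^{-cL},\qquad\lambda\|\tilde f\|^2\le\lambda N!K^L=\lambda^{1/2+o(1)}.$$

Move the first unit of the local minimum linearly to $(0,\tilde f)$. Both endpoints lie in $U$ and have $S_\lambda\le e^{-cL}$, so the same holds along the path. Off $B_1\cup I$, the unit keeps the correct sign and has magnitude at least $cL$.

On $I$, the unit stays above $M_0$, so $u:=|w_1|(1-\tanh f_1)\le\eta$. Relative to full saturation, the squared residual on $I$ therefore falls by at least $\eta u$, up to an error $K\exp(-2e^{L/2})$ from the other units. Hence $R_\lambda\le R_*+Ke^{-cL}$ along the path. At its end, $\tilde f\le M_0+3$ within distance $L^{-1/2}$ of $x_*$, which gives $R_\lambda\le R_*-cL^{-1/2}$. The starting value is at least $R_*-o(\Delta)$ by (A.15). ∎

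### A.5 Proof of Theorem 2

*Part (i).* Let $\beta^\lambda$ be the kernel component of $\theta_\lambda$, and put $r(\lambda)=\|\beta^\lambda\|$. Convexity of $S$ gives $S_\lambda(\theta)\ge S_\lambda(\theta_\lambda)+\lambda\|\beta-\beta^\lambda\|^2$ on $U$. Apply this at $\theta_{\lambda'}$, exchange $\lambda$ and $\lambda'$, and add. The result implies

$$|r(\lambda)-r(\lambda')|\le\frac{|\lambda-\lambda'|}{\lambda+\lambda'}\{r(\lambda)+r(\lambda')\}.$$

So $r(\cdot)$ is continuous. It tends to infinity as $\lambda\to0$, by Lemma 1 and $|f_j(x)-f_j(c_j)|\le2\|\beta_j\|$. Every large $r$ therefore equals $r(\lambda)$ for a small $\lambda$, and then $\theta_\lambda\in\Theta_r$. Define

$$V^r=\{\theta\in U\cap\Theta_r:\ S(\theta)\le S(\theta_\lambda)+\Delta\}.$$

Since $\|\beta\|\le r(\lambda)$ on $\Theta_r$, we have $V^r\subset V_\lambda$. Thus $S=S(\theta_\lambda)+\Delta$ on the boundary of $V^r$ relative to $\Theta_r$. By (A.15), a minimizer of $R$ over $V^r$ avoids this boundary. It is the required local minimum.

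*Part (ii).* Let $\theta_t$ be the subgradient flow of the convex function equal to $S$ on $U$ and $+\infty$ outside, started at any $\theta_0\in U$. This flow exists for all time (Brézis, 1973). Its values $S(\theta_t)$ decrease, and $\frac{d}{dt}\frac12\|\theta_t-u\|^2\le S(u)-S(\theta_t)$ for $u\in U$ and almost every $t$. Integrating, with $\lambda=1/(2t)$, gives

$$S(\theta_t)+\lambda\|\theta_t-u\|^2\le S(u)+\lambda\|\theta_0-u\|^2.$$

For $u=(0,\beta^\circ(v),v)$, the last term is $\lambda\|\beta^\circ(v)\|^2+O(\sqrt\lambda)$, and $\sqrt\lambda=o(\Delta)$. Taking $v=v^\circ$ shows that $|v_t-v^\circ|\le\rho^{2L/3}$ for large $t$. Taking $v=v_t$ then gives

$$E_1(f_t;v_t)+\lambda\|\beta_t-\beta^\circ(v_t)\|^2\le E^\circ+\Delta.$$

This implies the hypotheses of Lemma 1. Hence, for large $t$, the ball of radius $\rho/4$ around $\theta_t$ lies in $U$, and $\dot\theta_t=-\nabla S(\theta_t)$. On that ball, (A.3) gives $\|\nabla R-\nabla S\|\le K\exp(-2e^{L/2})\le t^{-2}$.

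Fix a large $t_1>8/\rho$. Let $\phi_t$, $t\ge t_1$, be a gradient flow of $R$ with $\|\phi_{t_1}-\theta_{t_1}\|<\rho/8$. While the distance between the flows is below $\rho/4$, monotonicity of $\nabla S$ on $U$ gives $\frac d{dt}\|\phi_t-\theta_t\|\le t^{-2}$. So the distance never reaches $\rho/4$. By (A.3), $R(\phi_t)\ge R_*-o(1)$. Since $R(\phi_t)$ is nonincreasing, it is always at least $R_*$. ∎

### A.6 Proof of Theorem 3

Under (a), take $\lambda=\lambda_n$, $V=V_\lambda$ and $J=S_\lambda-S_\lambda(\theta_\lambda)$. Under (b), take the fixed $\lambda$ with $r(\lambda)=r$, $V=V^r$ and $J=S-S(\theta_\lambda)$. In both cases, $V$ is closed and convex, $J$ is convex on $V$, $J(\theta_\lambda)=0$, and $J=\Delta$ on the boundary of $V$ relative to $\Theta$. Put

$$O_n=\{\theta\in V:\ J(\theta)<\Delta/4\}.$$

By Lemma 1, $V$ has $|\cdot|_\infty$-diameter at most $\Gamma=K^L\ge1$. The numbers $\Gamma$ and $1/\Delta$ are $n^{o(1)}$ under (a) and constant under (b). Constants below may depend on $\sigma$, $\nu$ and $r$, except in the saturation bound.

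The set $V$ has an $n^{-2}$-net in $|\cdot|_\infty$ with at most $\exp(K\log^2n)$ points. Indeed, $\|\theta\|\le n^K$ on $V$. It suffices to truncate the series in (A.4) after $O(\log n)$ terms and round each remaining coordinate to a polynomially fine grid.

*Step 1: the marginal likelihood.* For $u\in\mathbb R^m$, let

$$\ell(y,u,v)=\Big(y-b-\sum_jw_j\tanh u_j\Big)^2,\qquad\ell_n(y,u,v)=-2\sigma^2\log\mathbb E_e\exp\Big\{-\frac{\ell(y,u+e,v)}{2\sigma^2}\Big\}.$$

Let $M(\theta)$ be $n^{-1}\sum_i\ell_n(Y_i,f(X_i),v)+\lambda_n\|\beta\|^2+\mu_n|v|_1$, shifted so that $M(\theta_\lambda)=0$. We claim that, with probability tending to one, $H=M-J$ satisfies

$$|H(\theta+t(\theta_\lambda-\theta))-H(\theta)|\le t\Delta/20\qquad(\theta\in V,\ 0\le t\le1).\tag{A.16}$$

The derivative of $H$ along such a segment has four contributions.

- *Auxiliary noise.* The gradient $\nabla\ell_n$ in $(u,v)$ is an average of $\nabla\ell(y,u+e,v)$, with weights at most $e^{K(1+|y|)}$ relative to the law of $e$. Also $\nabla\ell$ is $K(1+|y|)$-Lipschitz in $u$, and $\mathbb E|e|\le K/C_n$. By the law of large numbers for $e^{K|Y_i|}$, replacing $\ell_n$ by $\ell$ costs at most $K\Gamma/C_n$.
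- *Sampling.* The derivative of $\ell$ at $\theta'\in V$ in the direction $\theta_\lambda-\theta$ is bounded by $K\Gamma(1+|y|)$. It is Lipschitz in $(\theta,\theta')$ for $|\cdot|_\infty$, with a constant of the same form. A sub-Gaussian tail bound on the product net shows that its sample mean is uniformly within $K\Gamma n^{-1/2}\log n$ of the corresponding derivative of $R$.
- *Saturation.* By (A.3), replacing $R$ by $S$ costs at most $K\Gamma\exp(-2e^{L/2})\le\Delta/40$.
- *Penalties.* The Lasso term contributes at most $K\mu_n$. The ridge term cancels under (a) and contributes at most $4r^2\lambda_n$ under (b).

All contributions other than saturation are $o(\Delta)$ as $n\to\infty$. This proves (A.16). Taking $t=1$ gives $|M-J|\le\Delta/20$ on $V$. Thus $M\le\Delta/2$ on $O_n$, and $M\ge19\Delta/20$ on the relative boundary of $V$.

Omitting the first contribution gives the same bounds for the shifted KNN training loss. Its minimizer over $V$ therefore avoids the relative boundary, which proves part (i).

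*Step 2: one iteration.* We use a stochastic form of the capture argument for majorize-minimize algorithms (Jacobson and Fessler, 2007). Condition on data satisfying (A.16) and $n^{-1}\sum Y_i^2\le K$. Suppose the current iterate $\theta$ lies in $V$ and $M(\theta)\le\Delta/2$. For $t\in(0,1]$, put $\bar\theta=\theta+t(\theta_\lambda-\theta)$. Convexity of $J$ and (A.16) give

$$M(\bar\theta)\le M(\theta)-tJ(\theta)+\frac{t\Delta}{20}\le(1-t)M(\theta)+\frac{t\Delta}{10}\le\frac\Delta2-\frac{2t\Delta}5.\tag{A.17}$$

For the imputed $Z$, define

$$\Lambda_i(\theta')=\log\frac{\pi(Z_i\mid X_i,Y_i,\theta')}{\pi(Z_i\mid X_i,Y_i,\theta)},\qquad\Lambda=\sum_i\Lambda_i.$$

Factoring the joint density into its marginal and conditional parts gives

$$M(\theta')-M(\bar\theta)=Q(\theta')-Q(\bar\theta)+\frac{2\sigma^2}n\{\Lambda(\theta')-\Lambda(\bar\theta)\}.\tag{A.18}$$

The joint log density of $(Y_i,Z_i)$ is $K(C_n+|Y_i|)$-Lipschitz on $V$ for $|\cdot|_\infty$, uniformly in $Z_i$. The same then holds for the marginal log density and for $\Lambda_i$.

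Since $\mathbb Ee^{\Lambda(\theta')}=1$, Markov's inequality on the net shows that, with probability at least $1-e^{-u}$,

$$\sup_V\Lambda\le u+K\log^2n.$$

Next, $|\Lambda_i(\bar\theta)|\le b_i:=K(C_n+|Y_i|)t\Gamma$. Hoeffding's lemma and $\mathbb Ee^{\Lambda_i(\bar\theta)}=1$ give $-\mathbb E\Lambda_i(\bar\theta)\le b_i^2/2$. A second application gives $\mathbb Ee^{-\Lambda_i(\bar\theta)}\le e^{b_i^2}$. By independence, with probability at least $1-e^{-u}$,

$$-\Lambda(\bar\theta)\le u+KnC_n^2t^2\Gamma^2.$$

Choose $t=c\Delta/(C_n^2\Gamma^2)$ and $u=cnt\Delta$ for a small constant $c$. Assumption 2 gives $u/\log^2n\to\infty$. Hence, with probability at least $1-2e^{-u}$, the last term in (A.18) is at most $2t\Delta/5$ for all $\theta'\in V$.

Let $\theta^+$ be the next iterate. Since $Q$ is convex and minimized over $\Theta$ at $\theta^+$, we have $Q\le Q(\bar\theta)$ on the segment from $\bar\theta$ to $\theta^+$. By (A.17) and (A.18), $M\le\Delta/2$ on the part of this segment inside $V$. The segment therefore cannot reach the relative boundary of $V$. Thus $\theta^+\in V$ and $M(\theta^+)\le\Delta/2$.

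*Step 3: iteration.* Put $T_n=e^{u/2}$, where $u=c^2n\Delta^2/(C_n^2\Gamma^2)$. This has the stated size. By induction and a union bound, all iterates up to time $T_n$ lie in $V$, except with conditional probability $2e^{-u/2}$. Their averages lie in $V$ by convexity. Since $V\subset V_\lambda$, Theorem 1(i) completes the proof. ∎
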